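# A Distribution-Free Analysis of Leverage Weighted Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Few random Fourier features are needed for ridge regression when they are drawn according to the ridge leverage function of the training inputs. Li, Ton, Oglic and Sejdinovic bound the resulting loss of accuracy by $4\lambda+O(1/\sqrt n)$, where $\lambda$ is the regularization parameter. We improve their theorem in two ways. First, with about $d\log n$ features, where $d$ is the expected number of effective degrees of freedom, the clipped estimator has expected risk at most $\inf_f\{\mathcal R(f)+\lambda\|f\|_{\mathcal H}^2\}+O((1+d)/n)$. This holds for every $\lambda>0$, every feature map, and every distribution whose labels have bounded conditional second moments. The same data are used to choose the features and to fit them. The bound gives minimax rates for all misspecified source conditions, with no embedding assumption. Second, for bounded features and labels and $\lambda\gtrsim\log n/n$, we compare the unclipped estimator directly with kernel ridge regression. The $O(1/\sqrt n)$ term disappears, and the squared distance between the two estimators is bounded by a quantity inversely proportional to the number of features.

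**Keywords:** Kernel methods, random Fourier features, kernel ridge regression, ridge leverage scores, leave-one-out analysis, oracle inequalities.

## 1. Introduction

Kernel ridge regression (KRR) has a mature statistical theory (Caponnetto and De Vito, 2007), but it requires an $n\times n$ Gram matrix $\mathbf K$. Random Fourier features (RFF; Rahimi and Recht, 2007) replace the kernel by an average of $s$ rank-one kernels, which leaves a linear problem with $s$ unknowns. The central question is how much accuracy is lost for a given $s$.

Li et al. (2021, Theorem 1) answer it for features drawn proportionally to a majorant $\tilde l$ of the empirical ridge leverage function. Let $d_{\tilde l}$ be the integral of $\tilde l$, and let $d_{\mathbf K}^\lambda$ be the number of effective degrees of freedom. They state that if $s\ge5d_{\tilde l}\log(16d_{\mathbf K}^\lambda/\delta)$, then with probability $1-\delta$ the excess risks of the RFF estimator $\tilde f$ and the KRR estimator $\hat f$ satisfy
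$$\mathcal E(\tilde f)\le\mathcal E(\hat f)+4\lambda+O(1/\sqrt n).\tag{1}$$
They assume bounded features and labels, the existence of a risk minimizer, and that all estimators lie in a fixed ball. Their refined analysis reports faster rates for finite rank and exponentially decaying spectra, but remains at $n^{-1/2}$ for polynomial decay. Both proofs apply Rademacher bounds to the feature space as though it had been fixed before the sample was drawn.

Other work either restricts attention to the training inputs or keeps the features independent of them. Avron et al. (2017) introduced the empirical leverage function and bounded the in-sample risk. Bach (2017) and Rudi and Rosasco (2017) use the population leverage function, which depends on the unknown input distribution. The latter obtain minimax rates for well-specified targets, with $\lambda\gtrsim\log n/n$. Lanthaler and Nelsen (2023) remove the logarithm for plain sampling at the rate $n^{-1/2}$. The most general rates we know are due to Wang (2026), who treats misspecified targets whose smoothness exceeds a threshold set by the embedding index of the kernel. His savings over plain sampling again rest on a population leverage condition. Shahrampour and Kolouri (2019) do analyze empirical scores out of sample, for Lipschitz losses, but their bound contains an $O(1/\sqrt n)$ term and the inverse of a smallest eigenvalue.

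The difficulty is greatest for rough targets, which call for $\lambda\ll1/n$. The known bounds for plain sampling then ask for more features than examples, and the empirical leverage function need not resemble its population counterpart. We make the following contributions.

- We prove an oracle inequality with leading constant one for RFF drawn from the empirical leverage distribution (Theorem 1). It holds for all $\lambda>0$ and assumes only $\mathbb E[y^2\mid x]\le y_0^2$.
- We deduce minimax rates for all misspecified source conditions, with sublinearly many features from a distribution determined by the training inputs (Corollary 1). Gaussian features of fixed bandwidth turn out to attain the minimax rate over every Hölder class on a cube, for any input distribution (Corollary 3).
- For bounded problems and general data-dependent majorants, we show that $\tilde f$ and $\hat f$ are close out of sample with high probability (Theorem 2). This removes the $O(1/\sqrt n)$ term from (1), and the dependence of the distance on $s$ is optimal.

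The leave-one-out treatment of clipped least squares with fixed features is due to Mourtada, Vaškevičius and Zhivotovskiy (2021), following Forster and Warmuth (2002). Clipping was used for misspecified KRR by Steinwart, Hush and Scovel (2009). The new ingredient in Theorem 1 is a coupling of the feature samples across all leave-one-out problems, based on a self-bounding property of the leverage function.

## 2. Background

We write $\|a\|_M^2=a^TMa$ for a positive semidefinite matrix $M$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Supervised Learning with Kernels

The examples $(x_i,y_i)_{i\le n}$ are drawn independently from a distribution $P$, and $Y$ is the vector of labels. The risk is $\mathcal R(f)=\mathbb E(y-f(x))^2$, and $f^*(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical $L_2$ norms. Given a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, the KRR estimator $\hat f$ minimizes $\|y-f\|_n^2+\lambda\|f\|_{\mathcal H}^2$.

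When discussing rates, we assume $\mathbb Ek(x,x)<\infty$ and let $L$ be the integral operator of $k$. The source and capacity conditions are
$$f^*=L^rg\ \text{ with }\ \|g\|_P<\infty,\qquad\lambda_j(L)=O(j^{-1/\nu}),\tag{2}$$
where $r\in(0,1]$ and $\nu\in(0,1)$. The minimax rate is $n^{-2r/(2r+\nu)}$. The case $r<1/2$ is called misspecified, since $f^*$ need not belong to $\mathcal H$.

### 2.2 Random Fourier Features

Let $p>0$ be a probability density on a standard Borel space $\mathcal V$, and write $dp=p(v)dv$. We consider kernels
$$k(x,x')=\int z(v,x)z(v,x')\,dp,$$
where $z$ is jointly measurable and $k(x,x)<\infty$ for every $x$. Fourier features of stationary kernels are the main example. The space $\mathcal H$ consists of the functions $f=\int g(v)z(v,\cdot)\,dp$, and $\|f\|_{\mathcal H}$ is the smallest $L_2(p)$ norm of such a $g$ (Bach, 2017).

Let $\mathbf z_v=(z(v,x_i))_i$. The empirical ridge leverage function and its integral are
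$$l_\lambda(v)=p(v)\,\mathbf z_v^T(\mathbf K+n\lambda I)^{-1}\mathbf z_v,\qquad d_{\mathbf K}^\lambda=\operatorname{Tr}\big[\mathbf K(\mathbf K+n\lambda I)^{-1}\big].$$
Given $\tilde l\ge l_\lambda$ with integral $d_{\tilde l}<\infty$, draw $v_1,\dots,v_s$ independently from $\tilde l/d_{\tilde l}$ and set
$$\mu=\sum_{j=1}^sw_j\delta_{v_j},\qquad w_j=\frac{d_{\tilde l}}{s}\,\frac{p(v_j)}{\tilde l(v_j)}.\tag{3}$$
If $d_{\tilde l}=0$, set $\mu=0$. Given the data, the mean of $\mu$ is $p$ restricted to $\{\tilde l>0\}$.

The RFF estimator $\tilde f$ is KRR with the kernel $\tilde k(x,x')=\int z(v,x)z(v,x')\,d\mu$. This is the estimator of Li et al. (2021). *Leverage weighted RFF* takes $\tilde l=l_\lambda$. *Plain RFF* draws from $p$ and uses $w_j=1/s$.

### 2.3 Leave-One-Out Identities

Consider any $N$ inputs with Gram matrix $K$. Fix $\gamma>0$ and put $A=K+\gamma I$. Let $b_i$ minimize $\|b\|_A^2$ among vectors whose $i$th coordinate is one. Let $S_i$ be the minimum, and put $h_i=1-\gamma/S_i$. Block inversion gives
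$$Ab_i=S_ie_i,\qquad S_i\ge\gamma+\|b_i\|_K^2,\qquad h_i=(KA^{-1})_{ii}.$$
Moreover, $b_i^TY$ is the residual at example $i$ of KRR trained without that example, with penalty $\gamma\|f\|_{\mathcal H}^2$ added to the sum of squared errors.

Let $\ell(v)=\mathbf z_v^TA^{-1}\mathbf z_v$, and let $\ell_i(v)$ be the same quantity computed without input $i$.

**Lemma 1.** *We have $\ell_i\le\ell$ and $\int(\ell-\ell_i)\,dp\le h_i$. For every $v$,*
$$\sum_{i=1}^N(1-h_i)\big(\ell(v)-\ell_i(v)\big)\le\ell(v).$$

*Proof.* Block inversion gives $\ell-\ell_i=(b_i^T\mathbf z_v)^2/S_i=S_i(A^{-1}\mathbf z_v)_i^2$. Its integral is $\|b_i\|_K^2/S_i\le h_i$. The weighted sum equals $\gamma\|A^{-1}\mathbf z_v\|_2^2\le\ell(v)$. ∎

### 2.4 Concentration Inequalities

We use two standard forms of Bernstein's inequality. The first is derived from Tropp (2015) in Appendix A.

**Lemma 2.** *Let $\psi_j$ be finitely many independent vectors in a separable Hilbert space, with $\|\psi_j\|^2\le\theta$ and $M=\sum_j\mathbb E\,\psi_j\otimes\psi_j\preceq I$. Then*
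$$\Pr\Big(\Big\|\sum_j\psi_j\otimes\psi_j-M\Big\|>\tfrac34\Big)\le8(1+\operatorname{Tr}M)\,e^{-1/(5\theta)}.$$

**Lemma 3** (Pinelis, 1994, Theorem 3.4). *Let $X_j$ be independent centered vectors in a separable Hilbert space, with $\|X_j\|\le a$ and $\sum_j\mathbb E\|X_j\|^2\le\sigma^2$. Then*
$$\Pr\Big(\Big\|\sum_jX_j\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2at/3}\Big).$$

## 3. Theoretical Analysis

We first give a bound in expectation that needs almost no assumptions. We then add boundedness assumptions and compare RFF directly with KRR.

### 3.1 Worst Case Analysis

The only standing assumption in this section is the following.

**A.1** $\mathbb E[y^2\mid x]\le y_0^2$ almost surely.

Let $\bar f=\max\{-y_0,\min\{y_0,\tilde f\}\}$ be the clipped estimator.

**Theorem 1.** *Assume A.1. Fix $\lambda>0$, $s\ge1$ and $\delta\in(0,1/100]$. Let $\tilde l=\max\{l_\lambda,l_0\}$, where $l_0\ge0$ is any integrable function that does not depend on the data. Let $\pi$ be the probability, over the training inputs, that the inequality*
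$$s\ge5(1+d_{\tilde l})\log\frac{16(1+d_{\mathbf K}^\lambda)}{\delta}\tag{4}$$
*fails. Then, with expectation over the data and the features,*
$$\mathbb E\,\mathcal R(\bar f)\le\inf_{f\in\mathcal H}\big\{\mathcal R(f)+\lambda\|f\|_{\mathcal H}^2\big\}+y_0^2\Big(1036\,\frac{\mathbb E\,d_{\mathbf K}^\lambda}{n}+7\delta+4\pi\Big).\tag{5}$$

The choice $l_0=0$ is leverage weighted RFF. Every data-independent majorant is also covered, including plain RFF with bounded features.

In the setting of Li et al. (2021), the risk minimizer has norm at most one. The expected excess risk is then at most $\lambda+O(\mathbb Ed_{\mathbf K}^\lambda/n+\delta+\pi)$. This replaces the entire right side of (1), including the excess risk of KRR.

**Corollary 1.** *Assume A.1, let $n\ge2$, and put $d=\mathbb Ed_{\mathbf K}^\lambda$. Leverage weighted RFF with $s\ge C(d+\log n)\log n$ features satisfies*
$$\mathbb E\,\mathcal R(\bar f)\le\inf_{f\in\mathcal H}\big\{\mathcal R(f)+\lambda\|f\|_{\mathcal H}^2\big\}+Cy_0^2\,\frac{1+d}{n}.$$
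*In particular, suppose (2) holds with any $r\in(0,1/2]$ and $\nu\in(0,1)$, and take $\lambda=n^{-1/(2r+\nu)}$. Then $O(n^{\nu/(2r+\nu)}\log n)$ features suffice for*
$$\mathbb E\|\bar f-f^*\|_P^2=O\big(n^{-2r/(2r+\nu)}\big).$$

*Proof.* Keep $\gamma=n\lambda$ fixed. By Lemma 1, deleting one input decreases $d_{\mathbf K}^\lambda$ by an amount in $[0,1]$, and these decrements sum to at most $d_{\mathbf K}^\lambda$. Any such self-bounding function $Z$ of independent variables satisfies
$$\Pr(Z\ge\mathbb EZ+t)\le\exp\big(-t^2/(2\mathbb EZ+2t/3)\big)$$
(Boucheron, Lugosi and Massart, 2000). Hence $d_{\mathbf K}^\lambda\le2d+2\log n$ with probability at least $1-1/n$. Since also $d_{\mathbf K}^\lambda\le n$, Theorem 1 applies with $\delta=1/(100n)$ and $\pi\le1/n$.

Under (2), Jensen's inequality gives $d\le\operatorname{Tr}[L(L+\lambda)^{-1}]=O(\lambda^{-\nu})$. The infimum exceeds $\mathcal R(f^*)$ by $\lambda\langle f^*,(L+\lambda)^{-1}f^*\rangle_P\le\lambda^{2r}\|g\|_P^2$. ∎

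For plain RFF the coupling is unnecessary. The leave-one-out step and the Monte Carlo argument of Rahimi and Recht (2009) then give a bound for every $s$, proved in Section 5.2.

**Corollary 2.** *Assume A.1 and $\|z(v,\cdot)\|_P\le z_0$ for all $v$. For all $\lambda>0$ and $s\ge1$, plain RFF satisfies*
$$\mathbb E\,\mathcal R(\bar f)\le\inf_{f\in\mathcal H}\Big\{\mathcal R(f)+\Big(\lambda+\frac{z_0^2}{s}\Big)\|f\|_{\mathcal H}^2\Big\}+8y_0^2\,\frac{\mathbb Ed_{\mathbf K}^\lambda}{n}.$$

Table 1 compares these results with earlier ones.

| Result | Sampling scheme | Range | Number of features | Learning rate |
|---|---|---|---|---|
| Li et al. (2021) | empirical leverage | $r=1/2$ | $n^{\nu/2}\log n$ | $n^{-1/2}$ |
| Rudi and Rosasco (2017) | population leverage | $r=1/2$ | $n^{\nu/(1+\nu)}\log n$ | minimax |
| Wang (2026) | population leverage | $2r+\nu>\alpha_0$ | $o(n)$ | minimax |
| Wang (2026) | plain | $2r+\nu>\alpha_0$ | $n^{1/(2r+\nu)}\log n$ | minimax |
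| Corollary 1 | empirical leverage | all $r,\nu$ | $n^{\nu/(2r+\nu)}\log n$ | minimax |
| Corollary 2 | plain | all $r,\nu$ | $n^{1/(2r+\nu)}$ | minimax |

*Table 1: Guarantees under (2) for $r\le1/2$. Here $\alpha_0\in[\nu,1]$ is the embedding index. The earlier results hold with high probability and without clipping. Ours hold in expectation, for the clipped estimator, under A.1.*

Theorem 1 also allows $\lambda$ to decay faster than every power of $n$. This matters for smooth kernels, whose approximation error on classes of finite smoothness does not decay polynomially in $\lambda$ (Smale and Zhou, 2003).

**Corollary 3.** *Assume A.1. Let the inputs have any distribution on $[-1,1]^m$, let $f^*$ be Hölder of order $\beta>0$ on this cube, and let $k(x,x')=e^{-\|x-x'\|^2/2}$. Put $M=\lceil n^{1/(2\beta+m)}\rceil$ and $\lambda=1/(2M)!$. Then $O(M^m\log n)$ leverage weighted Fourier features suffice for the minimax rate*
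$$\mathbb E\|\bar f-f^*\|_P^2=O\big(n^{-2\beta/(2\beta+m)}\big).$$

*Proof.* The functions $\phi_a(x)=e^{-\|x\|^2/2}x^a/\sqrt{a!}$, indexed by multi-indices, form an orthonormal basis of $\mathcal H$. The sum $\sum_{|a|\ge3M}\phi_a(x)^2$ is a Poisson tail probability and is at most $m^{3M}/(3M)!$ on the cube. Splitting $\mathbf K$ at degree $3M$ gives, for every sample,
$$d_{\mathbf K}^\lambda\le(3M)^m+\frac{m^{3M}(2M)!}{(3M)!}=O(M^m).$$

By Jackson's theorem, some polynomial $Q$ of degree at most $M$ approximates $e^{\|x\|^2/2}f^*$ uniformly within $O(M^{-\beta})$. Expansion in Chebyshev polynomials shows that its monomial coefficients have $\ell_1$ norm $e^{O(M)}$. Thus $f=e^{-\|x\|^2/2}Q$ satisfies
$$\|f-f^*\|_P^2+\lambda\|f\|_{\mathcal H}^2\le O(M^{-2\beta})+\frac{e^{O(M)}M!}{(2M)!}=O(M^{-2\beta}).$$
Apply Theorem 1 with $\delta=1/(100n)$ and $\pi=0$. ∎

### 3.2 Refined Analysis

We now drop the clipping and allow the majorant to depend on the data in any way. We make two assumptions that are also made by Li et al. (2021).

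**B.1** $|y|\le y_0$ and $|z|\le1$. Rescaling $z$ and $\lambda$ reduces any bounded feature map to this case.

**B.2** The risk has a minimizer $f_{\mathcal H}$ in $\mathcal H$.

Write $\mathcal E(f)=\mathcal R(f)-\mathcal R(f_{\mathcal H})$ and $R=y_0+\|f_{\mathcal H}\|_{\mathcal H}+\|\hat f\|_{\mathcal H}$.

**Theorem 2.** *Assume B.1 and B.2. Let $\delta\in(0,1/5)$ and $C\log(n/\delta)/n\le\lambda\le1$. Let $\tilde l\ge p+l_\lambda$ and $s$ be measurable functions of the training sample, labels included, such that*
$$5d_{\tilde l}\log\frac{16(1+d_{\mathbf K}^\lambda)}{\delta}\le s\le n\,d_{\tilde l}.$$
*Put $\eta=d_{\tilde l}\log(2/\delta)/s$. With probability at least $1-5\delta$,*
$$\Big(\sqrt{\mathcal E(\tilde f)}-\sqrt{\mathcal E(\hat f)}\Big)^2\le\|\tilde f-\hat f\|_P^2\le C\eta\,\big(\lambda R^2+\mathcal E(\hat f)\big).\tag{6}$$

Adding $p$ to a majorant increases $d_{\tilde l}$ by only one. Since $\eta\le1/5$, inequality (6) gives
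$$|\mathcal E(\tilde f)-\mathcal E(\hat f)|\le C\sqrt\eta\,\big(\lambda R^2+\mathcal E(\hat f)\big).$$
For fixed $\delta$, we have $\eta\to0$ whenever $d_{\mathbf K}^\lambda\to\infty$, even at the smallest permitted $s$. With $R$ bounded, as in Li et al. (2021), the bound (1) therefore improves to
$$\mathcal E(\tilde f)=(1+o(1))\,\mathcal E(\hat f)+o(\lambda).$$

Theorem 2 also covers the remaining range $r\in(1/2,1]$ of (2). For $\lambda=n^{-1/(2r+\nu)}$, we have $\mathcal E(\hat f)=O(\lambda^{2r})$ and $\|\hat f\|_{\mathcal H}=O(1)$ in probability (Fischer and Steinwart, 2020, Theorem 1). Taking $\tilde l=p+l_\lambda$ and $s\asymp n^{(\nu+2r-1)/(2r+\nu)}$ then gives the minimax rate. This is the exponent that Rudi and Rosasco (2017) obtain with population scores.

**Remark.** Three examples show which parts of the theorems are necessary.

1. *The logarithm in the number of features.* Let $x$ and $v$ be uniform on $\{1,\dots,d\}$, with $z(v,x)=\mathbf 1\{v=x\}$ and $y=1$. Then $d_{\mathbf K}^\lambda\le d$, and the infimum in (5) is at most $\lambda d^2$. The prediction is zero wherever the corresponding feature is missing. By convexity, $s$ independent draws from any distribution leave expected risk at least $(1-1/d)^s$. Risk $Cd/n$ therefore requires $s\ge(d-1)\log(n/(Cd))$.

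2. *Clipping in Theorem 1.* Let $z(v,x)=x$ and $y=1$. Let $x=1$ with probability $1/n$ and $x=\sqrt\lambda$ otherwise. For $n\ge2$, the fitted slope is $1/(2\sqrt\lambda)$ with probability at least $1/4$. The unclipped expected risk diverges as $\lambda\to0$, while the right side of (5) stays bounded.

3. *The factor $d_{\tilde l}/s$ in Theorem 2.* Let $v\in\{0,1\}$ with $p(1)=\lambda\le1/2$. Take $z(v,x)=v$, $y=\sqrt\lambda$ and $\tilde l=p/\lambda$. Then $\hat f=\sqrt\lambda/2$ and $\tilde f=\sqrt\lambda\,B/(B+s\lambda)$, where $B\sim\operatorname{Bin}(s,\lambda)$. For large $s\lambda$, the central limit theorem gives $\|\tilde f-\hat f\|_P^2\asymp1/s=\lambda d_{\tilde l}/s$ with constant probability.

## 4. Approximate Leverage Weighted RFF

Algorithm 1 of Li et al. (2021) avoids inverting $\mathbf K$. It first draws a pool of $m$ plain features, with empirical measure $p_m$ and Gram matrix $\mathbf K_m$, and then resamples from the pool by leverage. We consider this scheme with the weights (3), that is, leverage weighted RFF with $p_m$ in place of $p$. Their Theorem 5 again contains an $O(1/\sqrt n)$ term, which the next result removes for the expected risk of the clipped estimator.

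**Corollary 4.** *Under the assumptions of Corollary 2, this estimator satisfies (5) with $\lambda+z_0^2/m$ in place of $\lambda$ inside the infimum. Here $\pi$ is the probability that (4) fails when both $d_{\tilde l}$ and $d_{\mathbf K}^\lambda$ are replaced by $d_{\mathbf K_m}^\lambda$.*

A pool of size $z_0^2/\lambda$ therefore suffices, with no logarithmic factor.

## 5. Proofs

### 5.1 Proof of Theorem 1

Draw $N=n+1$ examples and set $\gamma=n\lambda$. We use the notation of Section 2.3 for all $N$ inputs, which are held fixed until the last step. Put
$$t=\max\{\ell,l_0/p\},\qquad t_i=\max\{\ell_i,l_0/p\}.$$
Let $D,D_i,d,d_i$ be the integrals of $t,t_i,\ell,\ell_i$ with respect to $p$.

Let $\mu_i$ be the measure (3) for the majorant $t_ip$. This is the measure that the algorithm builds when example $i$ is held out. Let $\mu=\sum_jw_j\delta_{v_j}$ be the measure (3) for $tp$, which is used only in the analysis. Define the $N\times N$ matrices
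$$\tilde K=\int\mathbf z_v\mathbf z_v^T\,d\mu,\qquad\tilde K_i=\int\mathbf z_v\mathbf z_v^T\,d\mu_i,\qquad\tilde A=\tilde K+\gamma I,\qquad\tilde A_i=\tilde K_i+\gamma I.$$
Then $\mathbb E\tilde K=K$ and $\mathbb E\tilde K_i\preceq K$.

We need two lemmas. The first shows that the measures $\mu_i$ can all be kept close to $\mu$, with a total discrepancy that does not grow with $N$.

**Lemma 4.** *The measures $\mu_i$ can be coupled with $\mu$, independently of the labels, so that for every measurable $\varphi\ge0$,*
$$\sum_{i=1}^N(1-h_i)\,\mathbb E\Big[\int\varphi\,d|\mu-\mu_i|\ \Big|\ v_1,\dots,v_s\Big]\le3\int\varphi\,d\mu+\int\varphi\,dp.$$

*Proof.* We may assume $D>0$. Put $\epsilon_i=1-t_i/t$ on $\{t>0\}$, and put $\bar\epsilon_i=1-D_i/D$. Since $0\le t-t_i\le\ell-\ell_i$, Lemma 1 gives
$$\sum_i(1-h_i)\epsilon_i(v)\le1,\qquad\sum_i(1-h_i)\bar\epsilon_i\le1.\tag{7}$$
The second inequality follows by averaging the first against $tp/D$.

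To build $\mu_i$, keep each $v_j$ independently with probability $1-\epsilon_i(v_j)$. Otherwise replace it by a fresh draw from $t_ip/D_i$. The resulting points are independent with density $t_ip/D_i$. If $D_i=0$, discard all the points instead.

A kept point has its weight multiplied by $(1-\bar\epsilon_i)/(1-\epsilon_i(v_j))$. A fresh point $v'$ with weight $w'$ satisfies $\mathbb E\,w'\varphi(v')\le s^{-1}\int\varphi\,dp$. The expected contribution of index $j$ is therefore at most
$$w_j\varphi(v_j)\big(|\epsilon_i(v_j)-\bar\epsilon_i|+\epsilon_i(v_j)\big)+\frac{\epsilon_i(v_j)}{s}\int\varphi\,dp.$$
Multiply by $1-h_i$, sum over $i$ and $j$, and use (7). ∎

The second lemma bounds the training error for $\mu$, with enough room to pay for this discrepancy. Put $\alpha=A^{-1}Y$ and $\tilde\alpha=\tilde A^{-1}Y$, and define
$$J=\gamma\|\alpha\|_A^2=\min_{f\in\mathcal H}\Big\{\sum_{i=1}^N(y_i-f(x_i))^2+\gamma\|f\|_{\mathcal H}^2\Big\},$$
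$$Q=\gamma^2\|\tilde\alpha\|_2^2+\frac\gamma{16}\big(3\|\tilde\alpha\|_{\tilde K}^2+\|\tilde\alpha\|_K^2\big).$$
Let $\Omega$ be the event $\frac14A\preceq\tilde A\preceq\frac74A$.

**Lemma 5.** *If $\theta:=D/s\le1/36$ and $\Pr(\Omega^c)\le\delta$, then $\mathbb E[Q\mathbf 1_\Omega]\le(1+\delta)J$ for every fixed $Y$.*

*Proof.* Let $F=\|\alpha\|_K^2$, $\tilde F=\|\alpha\|_{\tilde K}^2$ and $Z=\|\tilde\alpha-\alpha\|_{\tilde A}^2$. Expanding $Z$ gives
$$\gamma\|\tilde\alpha\|_2^2+\|\tilde\alpha\|_{\tilde K}^2=J/\gamma+F-\tilde F+Z.$$
We have $\|\tilde\alpha\|_{\tilde K}^2\ge\tilde F/2-Z$, and on $\Omega$ we have $\|\tilde\alpha\|_K^2\le2F+8Z$. Thus, on $\Omega$,
$$\frac Q\gamma\le\frac J\gamma+\frac{45}{32}(F-\tilde F)-\frac9{32}F+\frac{37}{16}Z.$$

Let $g(v)=\mathbf z_v^T\alpha$. Then $\int g^2dp=F$, $g^2\le\ell J/\gamma$ and $w_j\ell(v_j)\le\theta$. Since $\tilde A(\tilde\alpha-\alpha)=(K-\tilde K)\alpha$, independence of the features gives
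$$\mathbb E[Z\mathbf 1_\Omega]\le4\,\mathbb E\|(\tilde K-K)\alpha\|_{A^{-1}}^2\le4\sum_j\mathbb E\,w_j^2\ell(v_j)g(v_j)^2\le4\theta F.$$
Similarly, $\mathbb E\tilde F=F$ and $\operatorname{Var}\tilde F\le\sum_j\mathbb E\,w_j^2g(v_j)^4\le\theta FJ/\gamma$. By Cauchy–Schwarz,
$$\mathbb E[(F-\tilde F)\mathbf 1_\Omega]=\mathbb E[(\tilde F-F)\mathbf 1_{\Omega^c}]\le\sqrt{\delta\theta FJ/\gamma}\le\tfrac12(\theta F+\delta J/\gamma).$$
Altogether $\mathbb E[Q\mathbf 1_\Omega]\le(1+\delta)J+\gamma F(10\theta-9/32)$, and the last term is nonpositive. ∎

*Proof of Theorem 1.*

**Step 1: spectral events.** Let $\mathcal I$ be the set of indices $i$ for which (4) holds on the sample without $i$. Let $\Omega_i$ be the event that $\|a\|_{\tilde A_i}^2\ge\frac14\|a\|_A^2$ for every vector $a$ with $i$th coordinate zero.

Suppose $i\in\mathcal I$. Lemma 1 gives $D\le D_i+1$ and $d\le d_i+1$. Hence $D/s\le1/(5\log1600)<1/36$. Lemma 2, applied to $\sqrt{w_j}A^{-1/2}\mathbf z_{v_j}$, gives $\Pr(\Omega^c)\le\delta$. The same argument on the inputs other than $i$ gives $\Pr(\Omega_i^c)\le\delta/2$. In particular, Lemma 5 applies whenever $\mathcal I$ is nonempty. None of these events depends on the labels.

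**Step 2: the held-out error.** Define $\tilde b_i,\tilde S_i,\tilde h_i$ as in Section 2.3, using the matrix $\tilde A_i$. The unclipped residual at the held-out example is $\tilde b_i^TY$. Since $Y=\tilde A\tilde\alpha$ and $\tilde A_i\tilde b_i=\tilde S_ie_i$,
$$\tilde b_i^TY=\tilde S_i\tilde\alpha_i+T_i,\qquad T_i=\int(\tilde b_i^T\mathbf z_v)(\mathbf z_v^T\tilde\alpha)\,d(\mu-\mu_i).$$

Let $\mathbb E_i$ integrate over $y_i$ alone, with associated $L_2$ norm $\|\cdot\|_{(i)}$. Let $X_i$ be this norm of the residual of the clipped prediction. The prediction does not depend on $y_i$, and $|f^*(x_i)|\le y_0$. Therefore $X_i\le\min\{2y_0,\|\tilde b_i^TY\|_{(i)}\}$. Averaging these two bounds with weights $\tilde h_i$ and $1-\tilde h_i=\gamma/\tilde S_i$ gives
$$X_i\le\|\gamma\tilde\alpha_i\|_{(i)}+\|T_i\|_{(i)}+2y_0\tilde h_i.$$
If $0\le X\le2y_0$ and $X\le a+c$ with $a,c\ge0$, then $X^2\le a^2+4y_0c$. Hence
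$$X_i^2\le\gamma^2\mathbb E_i\tilde\alpha_i^2+4y_0\|T_i\|_{(i)}+8y_0^2\tilde h_i.\tag{8}$$

**Step 3: the effect of changing the features.** By Cauchy–Schwarz, $T_i^2\le U_iW_i$, where
$$U_i=\|\tilde b_i\|_{\tilde K}^2+\|\tilde b_i\|_{\tilde K_i}^2,\qquad W_i=\int(\mathbf z_v^T\tilde\alpha)^2\,d|\mu-\mu_i|.$$
As $U_i$ does not depend on the labels,
$$4y_0\|T_i\|_{(i)}\le\frac{64y_0^2}{\gamma}U_i+\frac\gamma{16}\mathbb E_iW_i.\tag{9}$$

Put $G_i=\|b_i\|_{\tilde A_i}^2-\gamma$. The minimizing property of $\tilde b_i$ gives
$$G_i=\tilde S_i-\gamma+\|b_i-\tilde b_i\|_{\tilde A_i}^2\ge\|\tilde b_i\|_{\tilde K_i}^2+\|b_i-\tilde b_i\|_{\tilde A_i}^2.$$
In particular, $\tilde h_i\le G_i/\gamma$. The vector $b_i-\tilde b_i$ has $i$th coordinate zero. On $\Omega\cap\Omega_i$, its squared $\tilde A$-norm is therefore at most seven times its squared $\tilde A_i$-norm. On this event,
$$U_i\le2\|b_i\|_{\tilde K}^2+14G_i.$$
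Both $\|b_i\|_{\tilde K}^2$ and $G_i$ are nonnegative with mean at most $S_i-\gamma$. Since $(1-h_i)(S_i-\gamma)=\gamma h_i$, we obtain
$$(1-h_i)\,\mathbb E\tilde h_i\le h_i,\qquad(1-h_i)\,\mathbb E[U_i\mathbf 1_{\Omega\cap\Omega_i}]\le16\gamma h_i.\tag{10}$$

**Step 4: summation.** Use $X_i^2\le(1-h_i)X_i^2+4y_0^2h_i$, followed by (8)–(10). Conditionally on $Y$ and $v_1,\dots,v_s$, apply Lemma 4 with $\varphi(v)=(\mathbf z_v^T\tilde\alpha)^2$. If $\mathcal I$ is nonempty, this and Lemma 5 give
$$\sum_{i\in\mathcal I}\mathbb E[X_i^2\mathbf 1_{\Omega\cap\Omega_i}]\le\mathbb E[Q\mathbf 1_\Omega]+(4+8+1024)\,y_0^2\sum_ih_i\le(1+\delta)\,\mathbb EJ+1036\,y_0^2d.$$
The outer inequality is trivial if $\mathcal I$ is empty. For indices outside $\mathcal I$, and outside the events $\Omega\cap\Omega_i$, use $X_i^2\le4y_0^2$.

Now average over the inputs. By exchangeability,
$$\mathbb E\,\mathcal R(\bar f)=\frac1N\sum_i\mathbb EX_i^2\le(1+\delta)\frac{\mathbb EJ}{N}+1036\,y_0^2\frac{\mathbb Ed}{N}+y_0^2(6\delta+4\pi).$$
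The variational formula for $J$ bounds $\mathbb EJ/N$ both by the infimum in (5) and by $y_0^2$. Finally, adding an input at fixed $\gamma$ can only decrease $S_1$, and hence $h_1$. Thus $\mathbb Ed/N=\mathbb Eh_1\le\mathbb Ed_{\mathbf K}^\lambda/n$, which proves (5). ∎

### 5.2 Proof of Corollaries 2 and 4

Let $\mathcal H_m$ be the space associated with $m$ plain features $u_1,\dots,u_m$. Given $f=\int g(v)z(v,\cdot)\,dp$ with $\|g\|_{L_2(p)}=\|f\|_{\mathcal H}$, put $f_m=m^{-1}\sum_jg(u_j)z(u_j,\cdot)$. This is an unbiased estimate of $f$, with
$$\mathbb E\|f_m\|_{\mathcal H_m}^2\le\|f\|_{\mathcal H}^2,\qquad\mathbb E\|f_m-f\|_P^2\le z_0^2\|f\|_{\mathcal H}^2/m.$$
Therefore
$$\mathbb E\inf_{f'\in\mathcal H_m}\big\{\mathcal R(f')+\lambda\|f'\|_{\mathcal H_m}^2\big\}\le\mathcal R(f)+(\lambda+z_0^2/m)\|f\|_{\mathcal H}^2.\tag{11}$$
Concavity of $M\mapsto\operatorname{Tr}[M(M+\gamma I)^{-1}]$ also gives $\mathbb Ed_{\mathbf K_m}^\lambda\le\mathbb Ed_{\mathbf K}^\lambda$.

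For Corollary 4, apply Theorem 1 conditionally on the pool and average using these two facts.

For Corollary 2, take $m=s$ and use the same features in every leave-one-out problem. Then $T_i=0$ in (8), and $\gamma^2\|\tilde\alpha\|_2^2$ is at most the value of $J$ for the kernel $\tilde k$. Sum (8) over $i$ and use exchangeability as in Step 4. Conditionally on the features, the expected risk is at most the infimum in (11) plus $8y_0^2\,\mathbb Ed_{\mathbf K_m}^\lambda/n$. Averaging over the features completes the proof. ∎

### 5.3 Proof of Theorem 2

We now work with the $n$ training inputs, so $A=\mathbf K+\gamma I$ with $\gamma=n\lambda$, and $\ell=l_\lambda/p$. Write $z_v=z(v,\cdot)$, $\kappa=1+\ell$ and $\theta=d_{\tilde l}/s$. Then $w_j\kappa(v_j)\le\theta$ and $\theta\ge1/n$. Define the smoother
$$Ta=\sum_i(A^{-1}a)_i\,k(x_i,\cdot),$$
so that $\hat f=TY$.

Let $\xi=y-f_{\mathcal H}(x)$ and $M=y_0+\|f_{\mathcal H}\|_{\mathcal H}$, so $|\xi|\le M$. Optimality gives $\mathbb E[\xi f(x)]=0$ for all $f\in\mathcal H$. By the integral representation of $\mathcal H$, we get $\mathbb E[\xi z_v(x)]=0$ for almost every $v$. Hence $\mathcal E(f)=\|f-f_{\mathcal H}\|_P^2$ for $f=\hat f$, and almost surely for $f=\tilde f$. The first inequality in (6) is then the triangle inequality.

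**Step 1: most features are well represented by the sample.** Define
$$N_P^v(a,f)=\|az_v-f\|_P^2+\lambda(a^2+\|f\|_{\mathcal H}^2),$$
and define $N_n^v$ in the same way with $\|\cdot\|_n$. The minimum of $N_n^v(1,\cdot)$ is $\lambda\kappa(v)$, attained at $T\mathbf z_v$. Let $f_v$ minimize $N_P^v(1,\cdot)$, denote that minimum by $\lambda\kappa_P(v)$, and put $c_v=z_v-f_v$. Call $v$ *typical* if
$$\tfrac14N_P^v\le N_n^v\le\tfrac74N_P^v\quad\text{on }\mathbb R\oplus\mathcal H,\qquad|\langle\xi,c_v\rangle_n|\le M\lambda\sqrt{\kappa_P(v)}.\tag{12}$$

Fix $v$. The vector $\phi(x)=(z_v(x),-k(x,\cdot))$ has squared norm at most $2$. Let $\Sigma=\mathbb E\,\phi\otimes\phi$, and apply Lemma 2 to $n^{-1/2}(\Sigma+\lambda)^{-1/2}\phi(x_i)$. The first condition in (12) fails with probability at most $24\lambda^{-1}e^{-n\lambda/10}$.

For almost every $v$, the variable $\xi c_v(x)$ is centered. It is bounded by $M(1+\|f_v\|_{\mathcal H})\le M\sqrt{2\kappa_P(v)}$, and its variance is at most $M^2\lambda\kappa_P(v)$. By Lemma 3, the second condition fails with probability at most $2e^{-n\lambda/3}$.

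Put $\epsilon=1/(200n^3)$. Our lower bound on $\lambda$ makes the sum of these probabilities at most $\delta^2\epsilon$. Let $\mathcal B$ be the set of atypical features. Fubini's theorem and two applications of Markov's inequality show that, with probability at least $1-2\delta$,
$$p(\mathcal B)\le\delta\epsilon,\qquad\mu(\mathcal B)\le\epsilon.\tag{13}$$
The second application uses only that $\mu$ has conditional mean $p$, so it is valid however $\tilde l$ depends on the sample. From now on, fix a sample with $p(\mathcal B)\le\delta\epsilon$.

**Step 2: bounds for individual features.** With $\alpha=A^{-1}Y$, define
$$u_v=A^{-1/2}\mathbf z_v,\qquad\rho_v=\frac{z_v-T\mathbf z_v}{2\sqrt\lambda}\in L_2(P),\qquad g(v)=\mathbf z_v^T\alpha.$$
Put $G=6\sqrt{R^2+\mathcal E(\hat f)/\lambda}$. We claim that every typical $v$ satisfies
$$\|u_v\|_2^2\le\kappa(v),\qquad\|\rho_v\|_P^2\le\kappa(v),\qquad g(v)^2\le G^2\kappa(v).\tag{14}$$

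The first bound is immediate. Applying (12) to $(1,T\mathbf z_v)$ gives the second, and also gives $\kappa_P(v)\le4\kappa(v)$. For the third, note that $\lambda g(v)=\langle z_v,y-\hat f\rangle_n$. Split $z_v=f_v+c_v$ and use the normal equations of KRR:
$$\lambda g(v)=\lambda\langle f_v,\hat f\rangle_{\mathcal H}+\langle c_v,\xi\rangle_n+\langle c_v,f_{\mathcal H}-\hat f\rangle_n.$$
We have $\|f_v\|_{\mathcal H}^2\le\kappa_P(v)$. By (12),
$$\|c_v\|_n^2\le\tfrac74\lambda\kappa_P(v),\qquad\|f_{\mathcal H}-\hat f\|_n^2\le\tfrac74\big(\mathcal E(\hat f)+\lambda R^2\big).$$
Thus $|g(v)|\le\sqrt{\kappa_P(v)}\,(R+\frac7{24}G)\le G\sqrt{\kappa(v)}$, which proves (14).

For every $v$, typical or not, we have $\|T\mathbf z_v\|_{\mathcal H}^2\le\ell(v)\le1/\lambda$ and $\|y-\hat f\|_n\le y_0$. Consequently,
$$\max\{\|u_v\|_2,\ \|\rho_v\|_P,\ |g(v)|/G\}\le1/\lambda\le n.\tag{15}$$

We also need the second moments
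$$\int u_v\otimes u_v\,dp\preceq I,\qquad\int\rho_v\otimes\rho_v\,dp\preceq I,\qquad\int g^2dp=\|\hat f\|_{\mathcal H}^2\le G^2.\tag{16}$$
Only the middle bound requires an argument. Given $\chi\in L_2(p)$, let $f=\int\chi(v)z_v\,dp$, with sample values $\mathbf f$. Then $f-T\mathbf f=\lambda(\Sigma_n+\lambda)^{-1}f$, where $\Sigma_n$ is the empirical covariance operator on $\mathcal H$. A typical feature exists, so (12) with $a=0$ gives
$$\|f-T\mathbf f\|_P^2\le4\lambda^2\langle f,(\Sigma_n+\lambda)^{-1}f\rangle_{\mathcal H}\le4\lambda\|\chi\|_{L_2(p)}^2.$$
Hence $\chi\mapsto\int\chi(v)\rho_v\,dp$ is a contraction, as required.

**Step 3: an exact formula for the difference.** Let $\tilde K=\int\mathbf z_v\mathbf z_v^T\,d\mu$ and $\tilde\alpha=(\tilde K+\gamma I)^{-1}Y$. Then
$$\tilde f=\int z_v\,(\mathbf z_v^T\tilde\alpha)\,d\mu,\qquad\hat f=T\tilde K\tilde\alpha+\gamma T\tilde\alpha.$$
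For every vector $a$, we have $\int(z_v-T\mathbf z_v)(\mathbf z_v^Ta)\,dp=T(A-\mathbf K)a=\gamma Ta$. Writing $\Delta=\mu-p$, we obtain
$$\tilde f-\hat f=2\sqrt\lambda\int\rho_v\,(\mathbf z_v^T\tilde\alpha)\,d\Delta.$$

Define
$$E_u=\int u_vu_v^T\,d\Delta,\quad E_\rho=\int\rho_vu_v^T\,d\Delta,\quad\zeta_u=\int u_vg(v)\,d\Delta,\quad\zeta_\rho=\int\rho_vg(v)\,d\Delta.$$
The identity $(\tilde K+\gamma I)(\tilde\alpha-\alpha)=(\mathbf K-\tilde K)\alpha$ becomes $(I+E_u)A^{1/2}(\tilde\alpha-\alpha)=-\zeta_u$. Therefore
$$\tilde f-\hat f=2\sqrt\lambda\,\big(\zeta_\rho-E_\rho(I+E_u)^{-1}\zeta_u\big).\tag{17}$$

**Step 4: concentration over the features.** First restrict the four integrals to typical features. Apply Lemma 2 to $\sqrt{w_j}\,u_{v_j}$ and to $\sqrt{w_j/2}\,(u_{v_j},\rho_{v_j})$, each set to zero when $v_j\in\mathcal B$. By (14) and (16), its hypotheses hold, with traces at most $d_{\mathbf K}^\lambda$ and $d_{\mathbf K}^\lambda+\frac12$. With probability at least $1-2\delta$, the typical parts of $E_u$ and $E_\rho$ have norms at most $3/4$ and $3/2$.

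The vectors $w_jg(v_j)(u_{v_j},\rho_{v_j})\mathbf 1\{v_j\notin\mathcal B\}$ have norm at most $\sqrt2\,\theta G$. Their second moments sum to at most $2\theta G^2$. Lemma 3, applied after centering, bounds the typical part of $(\zeta_u,\zeta_\rho)$ by
$$2G\sqrt\eta+2G\eta\le3G\sqrt\eta$$
with probability at least $1-\delta$.

By (13) and (15), the atypical parts of $E_u$, $E_\rho$, $\zeta_u/G$ and $\zeta_\rho/G$ each have norm at most $2\epsilon n^2\le\theta/100$. So, with overall probability at least $1-5\delta$,
$$\|E_u\|\le\tfrac45,\qquad\|E_\rho\|\le2,\qquad\max\{\|\zeta_u\|_2,\|\zeta_\rho\|_P\}\le4G\sqrt\eta.$$
Substitution in (17) gives $\|\tilde f-\hat f\|_P\le88\,G\sqrt{\lambda\eta}$, which proves (6). ∎

## 6. Discussion

The empirical leverage function is often treated as an estimate of the population one, which ties its analysis to a lower bound on $\lambda$. Theorem 1 makes no such comparison. It relies on the limited effect that deleting an input has on the leverage function, and this property holds for every dataset and every $\lambda$. When the comparison is available, Theorem 2 shows that the RFF predictor tracks the KRR predictor itself.

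The two theorems do not cover every case in the statement of Li et al. (2021). Theorem 1 holds in expectation, for the clipped estimator and majorants of the form $\max\{l_\lambda,l_0\}$. Theorem 2 holds with high probability for general majorants, but requires $\tilde l\ge p+l_\lambda$, $s\le nd_{\tilde l}$ and $\lambda\gtrsim\log n/n$. We do not know whether a distribution-free bound holds for every data-dependent majorant. The coupling of Lemma 4 does not involve the loss, so it may also be useful for support vector machines and logistic regression.

## Appendix A. Proof of Lemma 2

We use the following result (Tropp, 2015, Theorem 7.7.1). Let $X_j$ be independent centered Hermitian matrices with $X_j\preceq aI$ and $\sum_j\mathbb EX_j^2\preceq V$. For $t\ge\sqrt{\|V\|}+a/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+at/3}\Big).$$

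Lemma 2 is trivial if $\theta>1/5$. Otherwise, in finite dimension, take $X_j=\pm(\psi_j\otimes\psi_j-\mathbb E\,\psi_j\otimes\psi_j)$, padded with one zero row and column. The hypotheses hold with $a=\theta$, $V=\theta(M\oplus1)$ and $t=3/4$. The exponent is $-9/(40\theta)\le-1/(5\theta)$, and a union bound over the two signs gives the claim.

In a separable Hilbert space, apply this bound to an increasing sequence of finite-dimensional projections converging strongly to the identity. The norms of the compressed operators increase to the full norm, so the bound passes to the limit. ∎
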